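# Exact Learning of Primitive Formal Ordered Tree Systems in Few Rounds of Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A primitive formal ordered tree system (pFOTS) is a logic program whose predicates define languages of labeled ordered trees. One rule over a background pFOTS program is known to be learnable from membership queries and a positive example with $n$ edges, provided that the facts of the program identify its predicate symbols. In the known method, linearly many queries may have to wait for one another. We ask how many rounds of simultaneous queries are really needed. For strings, one round of $O(n^2)$ queries suffices, and this number is optimal for one round. For trees, we give a polynomial time algorithm that uses at most $2\log_2 n+3$ rounds. We also construct a fixed background program for which every polynomial time learner needs $\Omega(\log n/\log\log n)$ rounds.

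## 1. Introduction

A formal graph system (FGS) [1] is a logic program in which graph patterns take the place of terms. For tree-structured data, the natural patterns are ordered term tree patterns [2]. A variable of such a pattern occupies the position of an edge, and a whole tree can be substituted for it. In the query learning model of Angluin [3], a learner identifies an unknown language by putting questions to an oracle.

Uchida et al. [4] introduced pFOTS programs as a class of FGS programs for ordered trees and used them as background knowledge. Their target is one new rule over a program satisfying the predicate symbol identifiable (PSI) condition. They identify it from one positive example of size $n$ with $O(n^2)$ membership queries. Their algorithm shrinks the example by a bounded number of edges at a time, and each contraction is applied to the outcome of the preceding one. It may therefore wait for the oracle $\Omega(n)$ times, even if all independent queries are submitted together.

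In this paper, we ask whether this chain of contractions is necessary. We call a batch of simultaneous queries a *round*. The answer turns out to be different for strings and for trees.

First, we show that strings need no chain at all. The maximal intervals of the example that can be contracted to one letter correspond exactly to the symbols of the target. This yields a learner with one round of $O(n^2)$ queries, and one round requires $\Omega(n^2)$ queries (Theorem 1).

Second, we give a learner for trees that uses $O(\log n)$ rounds and $O(n^3)$ queries (Theorem 2). It works for every background program satisfying the PSI condition and reads only its facts. With $r$ rounds, queries of total size $n^{O(1+(\log n)/r)}$ suffice (Corollary 1).

Third, we show that trees do require waiting. For one fixed program with four predicate symbols, and for $r$ up to about $\log n/(3\log\log n)$, every $r$-round learner needs queries of total size $n^{\Omega(\log n/(r\log\log n))}$ (Theorem 3). This holds for randomized learners with unlimited computation. Hence the number of rounds needed for polynomial time learning is determined up to a factor $O(\log\log n)$.

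For string patterns, Matsumoto and Shinohara [5] studied learning from one positive example and membership queries. Matsumoto et al. [6] showed that linearly many queries suffice for regular patterns. For graph languages, Shoudai et al. [7] proved identification in the limit from positive data and membership queries for a class of clause systems. We know of no earlier study of rounds for pFOTS programs. For other classes, Balcázar et al. [8] showed that learning finite automata with polynomially many processors takes parallel time $\Theta(n/\log n)$. Bshouty [9] proved parallel lower bounds for Boolean formulas, and Fischlin [10] obtained a hierarchy of rounds from one-way functions.

Our proofs borrow four familiar ideas: earliest matching as used for regular patterns [11], heavy paths [12], the encoding of computations by context-free blocks [13], and layer-by-layer lower bounds for parallel search [14].

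Sect. 2 gives the definitions. Sect. 3 presents the algorithms, and Sect. 4 proves the lower bound for trees. Sect. 5 discusses the scope of these results.

## 2. Preliminaries

### 2.1 Trees and Contexts

Let $\Sigma$ and $\Lambda$ be fixed finite sets of vertex labels and edge labels. Trees are rooted and ordered, and $|F|$ is the number of edges of a tree $F$. Logarithms have base 2.

The *letter* of a non-root vertex consists of the label of the edge above it and its own label. Let $A=\Lambda\times\Sigma$ be the set of letters. We disregard labels of roots, since all trees of a target language have the same root label as the example.

We write trees as terms. The tree with no edge is $\varepsilon$. The *branch* $a(F)$ is the tree whose root has one child, with letter $a$, at which $F$ is rooted. We abbreviate $a(\varepsilon)$ to $a$. The product $FG$ identifies the roots of $F$ and $G$, with $F$ on the left. Thus a tree is a word over the infinite alphabet of branches. For a vertex $x$ of $F$, let $F_x$ be the tree formed by $x$ and its descendants.

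**Definition 1:** A *context* is a tree $C$ with one marked leaf, called the *hole*. We obtain $C[G]$ by identifying the hole with the root of a tree or context $G$, where the hole keeps its letter. The context with no edge is $\square$. For a vertex $v$ of $F_x$, the context $F_{x,v}$ is obtained from $F_x$ by deleting everything below $v$ and marking $v$.

### 2.2 Primitive Formal Ordered Tree Systems

The body of a primitive rule in [4] assigns one predicate symbol to each variable of the head, and these variables are distinct. We therefore use the following shorthand. A *pattern* is a tree in which some edges, called *variables*, carry a predicate symbol instead of an edge label.

**Definition 2:** ([4]) A *pFOTS program* $\Gamma$ is a finite set of rules $p\to t$, where $p$ is a predicate symbol and $t$ is a pattern with a hole (the leaf specified by the pointer of $p$). Either $t$ is one ordinary edge, in which case the rule is a *fact*, or $t$ has at least two edges and at least one variable. Every predicate symbol $p$ has a fact, and $\Lambda(p)$ is the set of edge labels of its facts.

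The program satisfies the *PSI condition* if every $\Lambda(p)$ contains two distinct labels that do not both belong to $\Lambda(q)$ for any $q\ne p$.

To substitute a context for a variable, we delete the variable and identify its upper and lower ends with the root and the hole of the context. The two ends keep their vertex labels. Let $K(p)$ be the least sets of contexts with the following property: for each rule $p\to t$, substituting a member of $K(q)$ for every variable of $t$ with symbol $q$ gives a member of $K(p)$. The one-edge members of $K(p)$ are exactly its facts.

For a pattern $t$ without a hole, $L(t)$ is the set of trees obtained by such substitutions. A *target* is a primitive rule with a new head predicate symbol and body symbols from $\Gamma$. We identify it with its pattern $t_*$ and put $L_*=L(t_*)$.

For a vertex $e$ of $t_*$, let $L_e$ be the language of the pattern rooted at $e$. If $e$ is not the root, let $K_e$ be the set of contexts that can stand in place of the edge above $e$. For an ordinary edge, this set contains only that edge. Put $A_e=\{a\in A\mid a(\square)\in K_e\}$, which is nonempty. If $e$ has children $e_1,\dots,e_k$, then

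$$L_e=K_{e_1}[L_{e_1}]\cdots K_{e_k}[L_{e_k}].\tag{1}$$

A *parse* of $F\in L_*$ is a substitution producing $F$. It maps the vertices of $t_*$ to vertices of $F$, preserving both ancestry and incomparability. Since variables are substituted independently, we have the following property.

**(P)** If a parse of $F$ maps $e$ to $x$, then $F_x\in L_e$, and replacing $F_x$ by any member of $L_e$ gives a member of $L_*$.

Under the PSI condition, the edge above $e$ is ordinary if and only if $|A_e|=1$, and otherwise $A_e$ determines its predicate symbol. It therefore suffices to learn the shape of $t_*$ and the sets $A_e$. The smallest trees of $L_*$ display this information, so distinct targets have distinct languages.

### 2.3 Query Learning in Rounds

A learner receives one tree $T\in L_*$, and we put $n=|T|$. A membership query $\mathbf{MQ}(Q)$ returns whether $Q\in L_*$. In one *round*, the learner submits a set of queries and then receives all the answers. After the last round it must output $t_*$. Its *query size* is the total number of vertices in all its queries, which is a lower bound on its running time. Learners are deterministic unless stated otherwise.

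## 3. Exact Learning in Logarithmically Many Rounds

Throughout this section, $\Gamma$ satisfies the PSI condition. Our strategy has three parts.

(1) Recover all children of a vertex of $t_*$ at once from maximal contractible intervals.

(2) Place each query in a context that prevents other parts of the tree from matching the vertex under study.

(3) Obtain such contexts simultaneously along a whole heavy path of the example.

### 3.1 Maximal Contractible Intervals

Let $\Omega$ be a possibly infinite alphabet. Let $M_1,\dots,M_k\subseteq\Omega^+$, $M=M_1\cdots M_k$ and $w=w_1\cdots w_m\in M$. For a nonempty interval $I=[\alpha,\beta]$ and $z\in\Omega$, put

$$w\langle I,z\rangle=w_1\cdots w_{\alpha-1}\,z\,w_{\beta+1}\cdots w_m .$$

For $B\subseteq\Omega$, we call $I$ *$B$-contractible* if $w\langle I,z\rangle\in M$ for some $z\in B$. Define $I_i=[\alpha_i,\beta_i]$ by

$$\alpha_i=\min\{\alpha\mid w_1\cdots w_{\alpha-1}\in M_1\cdots M_{i-1}\},$$

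$$\beta_i=\max\{\beta\mid w_{\beta+1}\cdots w_m\in M_{i+1}\cdots M_k\}.$$

**Lemma 1:** The following statements hold.

1. $w\langle I_i,z\rangle\in M$ if and only if $z\in M_i$. In every factorization of this word according to $M_1\cdots M_k$, the $i$th factor is the inserted letter.
2. If $B$ meets every $M_i$, then the inclusion-maximal $B$-contractible intervals, from left to right, are $I_1,\dots,I_k$.

*Proof.* The interval $I_i$ contains the $i$th factor of any factorization of $w$, so it is nonempty. A word in $M_1\cdots M_i$ has a proper prefix in $M_1\cdots M_{i-1}$. Hence $\alpha_1<\dots<\alpha_k$, and symmetrically $\beta_1<\dots<\beta_k$. In particular, no $I_i$ contains another.

Suppose that $w\langle I,z\rangle\in M$, and fix a factorization. Let the inserted letter lie in the $j$th factor. The earlier factors form a prefix $w_1\cdots w_{\alpha-1}$ of $w$, and the later ones form a suffix $w_{\beta+1}\cdots w_m$. Therefore

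$$I\subseteq[\alpha,\beta]\subseteq I_j .$$

If $I=I_i$, then $j=i$ and $[\alpha,\beta]=I_i$, so the $i$th factor is $z$ alone. Conversely, $z\in M_i$ implies $w\langle I_i,z\rangle\in M$ by the definition of $I_i$. This proves statement 1.

If $B$ meets every $M_i$, then every $I_i$ is $B$-contractible. By the displayed inclusion, every $B$-contractible interval lies in some $I_j$. This proves statement 2. □

**Example 1:** Let $M_1=M_3=\{a,b\}^+$, $M_2=\{a\}$ and $w=babab$. The maximal intervals are $[1,3]$, $[2,4]$ and $[3,5]$. Their contractions are $zab$, $bzb$ and $baz$. The first and third belong to $M$ for both letters $z$, and the second only for $z=a$. Note that the intervals overlap, and that the constant $a$ is represented by an interval of length 3.

As in [4], a string is a tree with one leaf.

**Theorem 1:** If the example is a string, the target is exactly identified in one round of $O(n^2)$ membership queries. There is a fixed program satisfying the PSI condition for which every one-round learner needs $\Omega(n^2)$ queries on string examples.

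*Proof.* Parses preserve incomparability, so $t_*$ is a path. Let $e_1,\dots,e_k$ be its non-root vertices from top to bottom. In this proof only, we read paths from top to bottom as words. Let $M_i\subseteq A^+$ consist of the paths in $K_{e_i}$. The strings in $L_*$ form $M_1\cdots M_k$, and $M_i\cap A=A_{e_i}$. We ask about $T\langle I,a\rangle$ for all intervals $I$ and all $a\in A$. By Lemma 1 with $B=A$, the answers give $k$ and every $A_{e_i}$.

For the lower bound, use one vertex label and let $\Lambda(p)=\{a,b\}$, $\Lambda(p')=\{a',b'\}$ and $\Lambda(q)=\{0,1\}$. Add the string rules $p\to qq$, $p'\to qq$ and $q\to qq$. For $i,j\ge1$ with $i+j\le n-2$, both targets $0^ip\,0^j$ and $0^ip'0^j$ generate $0^n$. Their languages differ only on the strings $0^ic\,0^j$ with $c\in\{a,b,a',b'\}$. Given $0^n$, a one-round learner must query such a string for each of the $\binom{n-2}{2}$ pairs $(i,j)$. □

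### 3.2 Isolating Contexts

In a tree, a change inside one branch may go unnoticed because another branch can match the same part of the target. The next notion excludes this.

**Definition 3:** A context $U$ *isolates* a vertex $e$ of $t_*$ if the following conditions hold.

- (I1) $U[G]\in L_*$ for every $G\in L_e$.
- (I2) For every tree $G$, every parse of $U[G]$ maps $e$ to a vertex of $G$, possibly its root.

For instance, $\square$ isolates the root of $t_*$. A vertex $y$ of $T$ is an *occurrence* of $e$ if $T_y\in L_e$. Its *size* is $|T_y|$, which is zero exactly when $e$ is a leaf. An occurrence is *lowest* if no proper descendant of it is an occurrence of $e$.

**Lemma 2:** Let $U$ isolate $e$, and let $T_x$ contain an occurrence of $e$. Among the vertices $y$ of $T_x$ with $U[T_y]\in L_*$, choose one with least $|T_y|$. Then $y$ is an occurrence of $e$ of least size in $T_x$. In particular, it is lowest.

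*Proof.* By (I1), every occurrence in $T_x$ is a candidate. By (I2) and (P), $T_y$ contains an occurrence. By minimality, this occurrence is $y$. □

From now on, we apply the notation of Sect. 3.1 to $T_x$ regarded as a word of branches.

**Lemma 3:** Let $U$ isolate a vertex $e$ with children $e_1,\dots,e_k$, where $k\ge1$. Let $x$ be a lowest occurrence of $e$, and put

$$B=\{a(T_y)\mid a\in A,\ y\text{ is a proper descendant of }x\}.$$

From the answers to $\mathbf{MQ}(U[T_x\langle I,z\rangle])$ for all intervals $I$ and all $z\in B$, one can compute in polynomial time the number $k$, the sets $A_{e_i}$, and contexts $D_i=T_x\langle I_i,a_i(\square)\rangle$ such that $U[D_i]$ isolates $e_i$.

*Proof.* Put $M_i=K_{e_i}[L_{e_i}]$, so that $L_e=M_1\cdots M_k$ by (1). Consider a parse of $U[T_x\langle I,a(G)\rangle]$, where $G$ is any tree. By (I2), it maps $e$ into $T_x\langle I,a(G)\rangle$. Since $x$ is lowest, the image is not a non-root vertex of a retained branch. Hence

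$$e\text{ is mapped to the hole of }U\text{ or to a vertex of }G.\tag{2}$$

If $a(G)\in B$, the second case is also impossible, again because $x$ is lowest. Together with (I1), this shows that each listed query is answered yes exactly when $T_x\langle I,z\rangle\in L_e$.

Since $T_x\in L_e$, each $e_i$ has an occurrence properly below $x$. For every such occurrence $y$ and every $a\in A_{e_i}$, we have $a(T_y)\in B\cap M_i$. Thus Lemma 1 yields $k$, the intervals $I_i$ and the sets $B\cap M_i$.

Choose a smallest member $a_i(T_{y_i})$ of $B\cap M_i$. If $a(T_{y_i})\in M_i$, then $a(T_{y_i})=C[T_y]$ for some $C\in K_{e_i}$ and some occurrence $y$ of $e_i$ in $T_{y_i}$. Minimality forces $y=y_i$, so $C=a(\square)$. Therefore $y_i$ is an occurrence of $e_i$, and

$$A_{e_i}=\{a\mid a(T_{y_i})\in M_i\}.$$

For $G\in L_{e_i}$, we have $a_i(G)\in M_i$, and hence $D_i[G]\in L_e$ by Lemma 1. This gives (I1) for $U[D_i]$. For (I2), apply (2) to a parse of $U[D_i[G]]$. If $e$ is mapped into $G$, so is $e_i$. Otherwise the parse factorizes $D_i[G]$ according to $M_1\cdots M_k$. By Lemma 1 the $i$th factor is $a_i(G)$, so $e_i$ is again mapped into $G$. □

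Lemma 3 alone would spend one round on each level of $t_*$. The next lemma provides a shortcut.

**Definition 4:** A *task* is a triple $(e_0,U,x_0)$ such that $U$ isolates $e_0$ and $x_0$ is a lowest occurrence of $e_0$ of positive size. The *size* of the task is $|T_{x_0}|$. A vertex $v$ of $T_{x_0}$ is *heavy* if $|T_v|>|T_{x_0}|/2$.

The heavy vertices form a path descending from $x_0$. For a heavy vertex $x$, let $v(x)$ be the highest heavy vertex $v$ such that $U[T_{x_0,v}[T_x]]\in L_*$. It exists because $v=x$ gives $U[T_{x_0}]$. Put $U_x=U[T_{x_0,v(x)}]$.

**Lemma 4:** Let $(e_0,U,x_0)$ be a task, and let $e$ be $e_0$ or a descendant of it. Suppose that all occurrences of $e$ in $T_{x_0}$ are heavy, and let $x$ be the lowest of them. Then $U_x$ isolates $e$.

*Proof.* Put $v=v(x)$. A parse of $U_x[G]$ maps $e_0$, and hence $e$, into $T_{x_0,v}[G]$. Suppose that the image $u$ of $e$ lies outside $G$.

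If $u$ is incomparable with $v$, then the tree below $u$ is unchanged. So $u$ is an occurrence that is not heavy, a contradiction. If $u$ is a proper ancestor of $v$, then $u$ is heavy, and (P) gives $U[T_{x_0,u}[T_x]]\in L_*$. This contradicts the choice of $v$. Hence (I2) holds.

The tree $U_x[T_x]$ has a parse. By (I2), and because $x$ is lowest, this parse maps $e$ to the hole of $U_x$. Now (P) gives (I1). □

The definition of $U_x$ does not refer to $e$. We can therefore compute all the contexts $U_x$ before knowing which vertices they isolate.

### 3.3 Learning Algorithm

Procedure 1 handles one task in two rounds. Algorithm 2 runs it on all current tasks simultaneously, and we call one such iteration a *phase*.

**Procedure 1** EXPAND

**Input:** A task $(e_0,U,x_0)$.
**Output:** A set of new tasks. The hypothesis is extended below $e_0$.

1. *Shortcut Step (one round).* Ask $\mathbf{MQ}(U[T_{x_0,v}[T_x]])$ for all heavy $v$ and $x$, and compute every $U_x$.
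2. *Contraction Step (one round).* Ask $\mathbf{MQ}(U_x[T_x\langle I,a(T_y)\rangle])$ for all heavy $x$, all intervals $I$, all $a\in A$ and all vertices $y$ of $T_{x_0}$.
3. *Decoding Step (no queries).* Set $W:=\{(e_0,x_0)\}$. While $W\ne\emptyset$, remove a pair $(e,x)$ and apply Lemma 3 to $e$, $U_x$ and $x$. For each child $e_i$, do the following.
   - Record $e_i$ and $A_{e_i}$.
   - Choose a vertex $y$ of $T_{x_0}$ with $U_x[D_i[T_y]]\in L_*$ and least $|T_y|$.
   - If $y$ is heavy, add $(e_i,y)$ to $W$.
   - If $y$ is not heavy and $|T_y|>0$, output the task $(e_i,U_x[D_i],y)$.

**Algorithm 2** LEARNING_IN_ROUNDS

**Input:** A tree $T\in L_*$ and the facts of $\Gamma$.
**Output:** The target $t_*$.

1. In one round, ask $\mathbf{MQ}(T_y)$ for all vertices $y$. Among those answered yes, choose $x_0$ with least $|T_{x_0}|$.
2. Start with the task $(e_0,\square,x_0)$, where $e_0$ is the root of the hypothesis.
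3. While tasks remain, run EXPAND on all of them simultaneously and replace them by the tasks it outputs.
4. Output the pattern determined by the recorded shape and the sets $A_e$.

**Theorem 2:** Let $\Gamma$ be any pFOTS program satisfying the PSI condition. Algorithm 2 exactly identifies the target in polynomial time. It uses at most $2\lfloor\log n\rfloor+3$ rounds and $O(n^3)$ membership queries, each with $O(n)$ edges.

*Proof.* By Lemma 2, the initial triple is a task. In the Decoding Step, we claim that every pair in $W$ satisfies the hypothesis of Lemma 4. This holds for $(e_0,x_0)$.

Suppose that it holds for $(e,x)$. Then $U_x$ isolates $e$, and $e$ is not a leaf, so Lemma 3 applies. All answers needed there and in the choice of $y$ were obtained in the Contraction Step. By Lemma 2, $y$ is an occurrence of $e_i$ of least size in $T_{x_0}$. If $y$ is heavy, all occurrences of $e_i$ in $T_{x_0}$ are heavy, which proves the claim for $(e_i,y)$. Otherwise, either $e_i$ is a leaf or the output triple is a task. Thus every vertex of $t_*$ is recorded correctly.

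Consider a task of size $s$. It has at most $s$ heavy vertices. Their numbers of children sum to at most $s$, so there are at most $s^2$ pairs $(x,I)$. The task therefore asks at most $s^2+|A|s^2(s+1)$ queries.

Let $s_1,s_2,\dots$ be the sizes of the tasks it outputs. Each is at most $s/2$. Their pattern vertices are pairwise incomparable, so a parse of $T_{x_0}\in L_{e_0}$ maps them to pairwise incomparable occurrences. Since the procedure chooses occurrences of least size, $\sum_i s_i\le s$. It follows that $\sum_i s_i^3\le s^3/4$.

Consequently there are at most $\lfloor\log n\rfloor+1$ phases, and the numbers of queries sum to $O(n^3)$. A task of size $s$ adds at most $2s$ edges to its context, so every query has $O(n)$ edges. All remaining computation takes polynomial time. □

**Corollary 1:** For every $r\ge1$, the target is exactly identified in $r$ rounds with time and query size $n^{O(1+(\log n)/r)}$.

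*Proof.* Let $\mathcal E$ consist of all contexts $T_{u,v}[D]$, where $D=\square$ or $D=T_x\langle I,a(\square)\rangle$. Then $\square\in\mathcal E$ and $|\mathcal E|=O(n^4)$. During $g$ consecutive phases, every query arising from a task with context $U$ has the form

$$U[E_1[\cdots E_g[T_y]\cdots]]\qquad(E_1,\dots,E_g\in\mathcal E).$$

There are at most $n$ current tasks. We ask all these queries in one round and then simulate the $g$ phases. For $U=\square$, they include the queries of line 1 of Algorithm 2. Take $g=\lceil(\lfloor\log n\rfloor+1)/r\rceil$. □

## 4. Lower Bound with a Fixed Background pFOTS Program

We construct an example in levels, each containing many copies of the next. To test the inside of one copy, a learner must spoil the other copies that could take its place. However, a hidden number makes about half of the copies indispensable, and the learner does not know which.

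### 4.1 The Background Program and the Targets

In this section, all generated trees use a single vertex label, and we identify letters with edge labels. Queries containing other vertex labels are always answered no and can be ignored.

The program $\Gamma_0$ has predicate symbols $\mathsf P,\mathsf X,\mathsf Y,\mathsf W$ and edge labels $0,1,c_{\mathsf P},c_{\mathsf X},c_{\mathsf Y},c_{\mathsf W}$. Its facts are given by

$$\Lambda(\mathsf W)=\{0,c_{\mathsf W}\},\qquad \Lambda(p)=\{1,c_p\}\quad(p=\mathsf P,\mathsf X,\mathsf Y).$$

Thus the PSI condition holds. The other rules are as follows, where $q$ and $q'$ range over all four symbols.

- (R1) $p\to 0\,0\,\mathsf P(\square)\,0$ for $p=\mathsf P,\mathsf X,\mathsf Y$.
- (R2) $\mathsf Y\to 0\,\mathsf P(\square)$.
- (R3) $p\to\mathsf P(q)\,p(\square)$ and $p\to p(\square)\,\mathsf P(q)$ for $p=\mathsf X,\mathsf Y$.
- (R4) $\mathsf W\to q\,q'(\square)$ and $\mathsf W\to q(q'(\square))$.

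**Definition 5:** A *cell* with *state* $x\ge0$ and *load* $G$ is a product $0^x\,c(G)\,0^{\lfloor x/2\rfloor}$, where $c\ne0$, and where $c\in\{1,c_{\mathsf P}\}$ if $x>0$. A *$\mathsf Y$-row* is a product of cells in which one cell has load $\square$, and every other cell has an even state and a load with at least one edge. It is an *$\mathsf X$-row* if the cell with load $\square$ also has an even state.

**Lemma 5:** For $p=\mathsf X,\mathsf Y$, every member of $K(p)$ is a $p$-row. Conversely, every $p$-row whose states are all positive belongs to $K(p)$.

*Proof.* Every label occurs in a fact. By (R4) and induction on size, every tree with at least one edge belongs to some $K(q)$, for a suitable choice of hole. By (R1),

$$K(\mathsf P)=\{0^{2y}c(\square)0^y\mid y\ge0,\ c\in\{1,c_{\mathsf P}\}\}.$$

For $p=\mathsf X,\mathsf Y$, the facts give cells of state 0 with load $\square$. Rule (R1) gives exactly the cells of positive even state with this load, and (R2) gives $\mathsf Y$ exactly those of odd state. Rule (R3) appends on either side a cell with an even state, a label in $\{1,c_{\mathsf P}\}$, and an arbitrary load other than $\varepsilon$. Both statements follow. □

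Consecutive cells share a run of zeros, so each state determines the next. For integers $m_1,m_2,\dots$ and $a$, define

$$x_1(a)=m_1-a,\qquad x_{i+1}(a)=m_{i+1}-\lfloor x_i(a)/2\rfloor.\tag{3}$$

**Lemma 6:** For any $m_1,m_2,\dots$, the following statements hold.

1. $\bigl|x_{i+1}(a)-x_{i+1}(a')-(-1/2)^i(a'-a)\bigr|\le1$ for all $i\ge0$ and all $a,a'$.
2. If $a$ is uniform in $\{0,\dots,4^k-1\}$, the parities of $x_1(a),\dots,x_k(a)$ are independent fair bits.

*Proof.* Put $\Delta_i=x_i(a)-x_i(a')$. Then $\Delta_1=a'-a$ and $|\Delta_{i+1}+\Delta_i/2|\le1/2$. Statement 1 follows by induction.

If $\Delta_i$ is even, then $\Delta_{i+1}=-\Delta_i/2$ exactly. Hence, if $a'-a$ is an odd multiple of $2^j$ with $j<k$, then $\Delta_{j+1}$ is odd. Any $2^k$ consecutive integers therefore give all $2^k$ parity vectors. This proves statement 2. □

Let $\ell$ and $d$ be positive integers, and put

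$$k=14\ell,\qquad f=5\ell,\qquad N=4^k .$$

Define trees $H_d,\dots,H_0$ by

$$H_d=1,\qquad H_j=0^N\bigl(1(H_{j+1})\,0^N\bigr)^k .$$

We call $6\ell+1,\dots,8\ell$ the *middle* indices. A sequence $x_1,\dots,x_k$ is *balanced* if at most $f$ of its first $8\ell$ terms are odd and at most $f$ of its last $8\ell$ terms are odd.

For $0\le a<N$, evaluate (3) with $m_1=\dots=m_{k+1}=N$. All resulting values lie between 1 and $N$. Put $b(a)=x_{k+1}(a)$. We call $a$ a *key* if this sequence $x_1(a),\dots,x_k(a)$ is balanced and has an even term at a middle index.

For a key $a$ and $0\le j<d$, define a pattern with a hole by

$$\tau_j(a)=0^a\ \bigl(\mathsf Y(H_{j+1})\bigr)^f\ \mathsf X(\square)\ \bigl(\mathsf Y(H_{j+1})\bigr)^f\ 0^{b(a)} .$$

Choose keys $a_0,\dots,a_{d-1}$, and let $t_d$ be a single variable with symbol $\mathsf X$ or $\mathsf Y$. Put $t_j=\tau_j(a_j)[t_{j+1}]$. The target is $t_0$ and the example is $H_0$.

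### 4.2 Proof of the Lower Bound

For a tree $Q$, let $V_j(Q,a)$ be the set of non-leaf children $v$ of its root such that replacing $Q_v$ by the hole gives a context generated by $\tau_j(a)$. By Lemma 5, the hole of every member of $K(\mathsf X)$ is a child of its root. Hence

$$Q\in L(t_j)\iff Q_v\in L(t_{j+1})\text{ for some }v\in V_j(Q,a_j).\tag{4}$$

**Definition 6:** A key $a$ *opens* $Q$ at level $j$ if $V_j(Q,a)$ is nonempty and contains no vertex $v$ with $Q_v=H_{j+1}$.

**Lemma 7:** For all sufficiently large $\ell$, all $d$ and all $j<d$, the following statements hold.

1. $V_j(H_j,a)\ne\emptyset$ for every key $a$.
2. Every tree $Q$ is opened at level $j$ by at most a fraction $\delta=2^{-\ell/4}$ of the keys.

*Proof.* Write $H=H_{j+1}$. We first prove a claim.

*Claim.* Suppose that $Q=0^aZ_1\cdots Z_k0^{b(a)}$, where the $Z_i$ are cells with positive states and loads other than $\varepsilon$. Let $R$ be the set of indices of the cells with load $H$. Assume that

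- the sequence of states is balanced,
- $R$ contains every index with an odd state and omits fewer than $\ell$ indices, and
- some middle index $i\in R$ has an even state.

Then $V_j(Q,a)$ contains a vertex $v$ with $Q_v=H$.

Indeed, on each side of $i$ there are at least $6\ell-\ell=f$ indices of $R$ and at most $f$ odd states. On each side, choose exactly $f$ indices of $R$, including all those with odd states. Divide the cells into $2f+1$ consecutive groups, each containing exactly one of the chosen indices or $i$. In each group, replace the load at that index by $\square$. The group of $i$ becomes an $\mathsf X$-row and the others become $\mathsf Y$-rows. Lemma 5 now proves the claim.

Statement 1 follows by applying the claim to $H_j$, with the states used in the definition of a key.

For statement 2, write

$$Q=0^{m_1}z_10^{m_2}\cdots z_{k'}0^{m_{k'+1}},$$

where the $z_i$ are the branches other than $0$. Define $x_i(a)$ by (3) with these $m_i$. Let $R$ be the set of indices $i$ such that $z_i=c(H)$ for some $c$.

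Suppose that $V_j(Q,a)\ne\emptyset$. By Lemma 5, $Q$ consists of $0^a$, a product of $k'$ cells with loads other than $\varepsilon$, and $0^{b(a)}$. Comparing the runs of zeros shows that the $i$th cell has state $x_i(a)$. A cell with an odd state must carry the hole of a $\mathsf Y$-row, so its load is $H$. Thus

$$x_{k'+1}(a)=b(a),\qquad x_i(a)\text{ is even for all }i\in\{1,\dots,k'\}\setminus R.\tag{5}$$

Let $a$ be uniform in $\{0,\dots,N-1\}$. We bound the probability that $a$ is a key that opens $Q$.

*Case 1: $k'\ne k$.* Let $a$ and $a'$ both satisfy the equation in (5). Applying Lemma 6(1) to each side of it gives

$$\bigl|(-1/2)^{k'}-(-1/2)^k\bigr|\cdot|a-a'|\le2 .$$

The first factor is at least $2^{-k-1}$, so $|a-a'|\le2^{k+2}$. The probability is at most $(2^{k+2}+1)/N\le2^{3-k}$.

*Case 2: $k'=k$ and $R$ omits at least $\ell$ indices.* By (5) and Lemma 6(2), the probability is at most $2^{-\ell}$.

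*Case 3: $k'=k$ and $R$ omits fewer than $\ell$ indices.* By (5) and the claim, $a$ can open $Q$ only if one of the following events occurs.

- Some $x_i(a)$ with $i\le k$ is zero. By Lemma 6(1), this happens for at most $2^{i-1}+1\le2^i$ values of $a$ for each $i$. The probability is at most $2^{1-k}$.
- The states are not balanced. Hoeffding's inequality [15] states that a sum of $m$ independent fair bits exceeds $m/2+u$ with probability at most $\exp(-2u^2/m)$. With $m=8\ell$ and $u=\ell$, the probability is at most $2\exp(-\ell/4)$.
- All middle indices in $R$ have odd states. There are more than $\ell$ such indices, so the probability is at most $2^{-\ell}$.

In every case, the probability is at most

$$\eta=2\exp(-\ell/4)+2^{-\ell}+2^{3-k}.$$

The last two estimates of Case 3, applied to $H_j$, also show that $a$ is a key with probability at least $1-\eta$. Finally, $\eta/(1-\eta)\le2^{-\ell/4}$ for large $\ell$. □

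Both choices of $t_d$ generate $H_d$. By Lemma 7(1), (4) and induction, $H_j\in L(t_j)$ for all $j$ and all choices of the keys and $t_d$. Hence, if $a_j$ does not open $Q$ at level $j$, then by (4) the truth of $Q\in L(t_j)$ does not depend on the later keys or on $t_d$.

**Theorem 3:** Let $n$ be sufficiently large and put $d=\lfloor\log n/(3\log\log n)\rfloor$. There is a tree $T$ with at most $n$ edges that has the following property for every $r$ with $1\le r\le d$. Suppose that a randomized $r$-round learner, given $T$, identifies every target over $\Gamma_0$ that generates $T$ with probability at least $2/3$. Then its expected query size on some such target is at least $n^{\lfloor d/r\rfloor/250}$.

*Proof.* Take $\ell=\lfloor(\log n)/56\rfloor$ and $T=H_0$. Then $N\le n^{1/2}$ and $k^d\le n^{1/3}$. From $|H_j|\le k|H_{j+1}|+3kN$ we obtain $|T|\le5Nk^d\le n$.

Choose the keys and $t_d$ independently and uniformly, and fix the random choices of the learner. Put $g=\lfloor d/r\rfloor$.

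Let $v$ be a vertex of depth $i\le d$ in a query $Q$, and let $v_0,\dots,v_{i-1}$ be its proper ancestors, starting at the root. We say that $v$ is *reached* if $a_j$ opens $Q_{v_j}$ at level $j$ for every $j<i$. This depends only on $Q$ and $a_0,\dots,a_{i-1}$.

*If no vertex of depth $i$ is reached, then $a_0,\dots,a_{i-1}$ determine the answer to $\mathbf{MQ}(Q)$.* To see this, fix these keys. We show by downward induction on $j\le i$ that they determine whether $Q_v\in L(t_j)$ for every reached vertex $v$ of depth $j$. For $j=i$ there is no such vertex. Let $j<i$. If $a_j$ does not open $Q_v$, the observation before the theorem applies. If it does, all children of $v$ are reached, and we use (4) and the induction hypothesis. The root is always reached, so the assertion follows.

Call round $\rho$ *lucky* if one of its queries has a reached vertex of depth $\rho g$. By the assertion and induction on $\rho$, the first $\rho g$ keys determine whether any of the first $\rho$ rounds is lucky. If none is, these keys also determine all answers in those rounds, and hence the queries of the next round.

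Condition on values of the first $(\rho-1)g$ keys for which no round before $\rho$ is lucky. The queries of round $\rho$ are then fixed. A given vertex of depth $\rho g$ is reached only if each of the next $g$ keys opens a fixed tree. By Lemma 7(2) and independence, this has probability at most $\delta^g$. Summing over vertices and rounds, we obtain

$$\Pr[\text{some round is lucky}]\le\delta^g S,$$

where $S$ is the expected query size.

If no round is lucky, the output is the same for both choices of $t_d$, and it is correct for at most one of them. The success probability is therefore at most $1/2+\delta^gS/2$. This bound remains true after averaging over the learner's random choices. Success with probability $2/3$ thus requires

$$S\ge\tfrac13\,2^{\ell g/4}\ge n^{g/250}$$

for large $n$. Some target attains at least this average. □

**Corollary 2:** Over the fixed program $\Gamma_0$, every learner with polynomial query size needs $\Omega(\log n/\log\log n)$ rounds. Every one-round learner has query size $n^{\Omega(\log n/\log\log n)}$.

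## 5. Discussion

Algorithm 2 asks $O(n^3)$ queries, whereas the algorithm of [4] asks $O(n^2)$. The latter builds its contractions from all rules of the background program. For a learner that sees only the facts and must work whatever the other rules are, the cubic bound is optimal, even with unlimited rounds.

To see this, let $\Lambda(p)=\{a,b\}$ and $\Lambda(q)=\{1,1'\}$, and let $P_h$ be the context that is a path of $h$ edges labeled $0$. For $1\le i,j,h<m$, take the program whose only non-fact rule is

$$p\to0^i\,q(P_h)\,0^j,$$

and the target $0^{m-i}\,p(P_{m-h}[\varepsilon])\,0^{m-j}$. Each of these languages has four trees. Two are common to all of them, namely $0^m\,c(P_m[\varepsilon])\,0^m$ for $c=1,1'$. The other two determine $(i,j,h)$. Given a common tree as the example, an adversary can answer no to all other trees and lose at most one triple per query. Thus $(m-1)^3-1$ queries are necessary for $n=3m+1$.

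The upper bounds use little about pFOTS programs. They need only that variables are substituted independently by contexts with at least one edge, and that each variable admits some one-edge context. The sets $K(p)$ may otherwise be arbitrary. The PSI condition is used only to convert $A_e$ into a label or a predicate symbol. Without it, Algorithm 2 still finds the shape of the target and the sets $A_e$, which describe all smallest positive examples.

Theorem 3 bounds the total size of the queries, and it does not bound their number when arbitrarily large queries are allowed. By (4), one large query can test a disjunction of many guesses. This distinction does not affect polynomial time learners.

## 6. Conclusions

We have studied how many rounds of membership queries are needed to learn one rule over a background pFOTS program from one positive example. For strings, one round suffices, with an optimal quadratic number of queries. For trees, $O(\log n)$ rounds suffice for every program satisfying the PSI condition, while one fixed program forces every polynomial time learner to use $\Omega(\log n/\log\log n)$ rounds.

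We have not closed the remaining factor $\log\log n$. It is also open whether a learner that reads the whole program can combine $O(\log n)$ rounds with $O(n^2)$ queries. Finally, $\Gamma_0$ compares the numbers of siblings on the two sides of a branch. We do not know whether one round of polynomial size suffices when every predicate defines a regular tree language.
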